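# The sharp exponent for compressing an amortized search space

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization on an amortized search space replaces the simulator-optimal designs by an approximation computed offline. We ask how small this approximation can be. Suppose that the simulator-optimal designs form a compact subset of $\mathbb R^D$ with covering numbers $O(t^{-\rho})$, for an integer $1\le\rho\le D-2$. The existing analysis needs order $\varepsilon^{-\rho}$ designs to certify a loss of $\varepsilon$. We show that one subset of $O(\varepsilon^{-\theta})$ designs suffices for all utilities with bounded, Lipschitz gradient, where

$$\theta=\sum_{i=1}^{D-1}2^{-\lceil i/\rho\rceil}<\min\Big\{\rho,\frac{D-1}{2}\Big\}.$$

In the worst case over search spaces this is optimal up to a constant factor, even for linear utilities and for Matérn priors with $\nu>2$. In particular, approximating the convex hull of a unit-length curve in $\mathbb R^D$ takes $\Theta(\varepsilon^{-(1-2^{1-D})})$ vertices in the worst case.

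## 1 Introduction

Consider maximizing an unknown utility $U$ over a design space $\mathcal D\subseteq\mathbb R^D$, with the help of a simulator whose optimal design at parameter $\phi\in\Phi$ is $\mathcal E^\star(\phi)$. The BOASS method of Fauvel et al. (2026) approximates $\mathcal M^\star=\mathcal E^\star(\Phi)$ offline by a set $S$, and then searches online in $S$ only. Their Proposition 1 bounds the regret of the best evaluated design by

$$r_n\le\Delta_{\rm model}+L_U\varepsilon_{\rm am}+r_n^{S}.\tag{1}$$

Here $\Delta_{\rm model}=\max_{\mathcal D}U-\max_{\mathcal M^\star}U$, and $r_n^S$ is the online regret within $S$. The middle term is a Lipschitz constant times an approximation error. It bounds the *amortization gap*

$$\operatorname{gap}_U(S)=\max_{\mathcal M^\star}U-\max_SU .$$

Since $S$ is chosen before $U$ is observed, (1) in effect asks $S$ to approximate every point of $\mathcal M^\star$. With $m$ designs and intrinsic dimension $\rho$, this gives a gap of order $m^{-1/\rho}$. For smooth utilities, such as the Matérn-5/2 paths of the BOASS surrogate, one might hope for $m^{-2/\rho}$. However, under misspecification the gradient of $U$ need not vanish at the best point of $\mathcal M^\star$, and a Lipschitz map $\mathcal E^\star$ gives no control on curvature.

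We determine how far the middle term of (1) can be improved. For integers $1\le\rho\le D-2$ and utilities with bounded, Lipschitz gradient, we prove the following.

- Every $\mathcal M^\star$ with covering numbers $O(t^{-\rho})$ contains $m$ designs with gap $O(m^{-1/\theta})$.
- Explicit uniformly Lipschitz maps attain this rate. Thus the ambient dimension enters the optimal exponent.
- Any representation that reproduces the optimal values of all such Lipschitz images to within $\pm\varepsilon$, including a neural network, needs $\Omega(\varepsilon^{-\theta})$ bits. This is tight up to one logarithm.
- For $\rho=1$, the minimax regret of the best evaluated design under noisy adaptive queries is $\Theta(n^{-1/\theta})$, in the worst case over Lipschitz curves.

Section 2 reviews earlier work, Section 3 fixes the setting and Section 4 states the results. Section 5 builds the hard instance, Section 6 evaluates the exponent for the dosing application, and Section 7 discusses limitations. The proofs are in Appendices A and B.

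## 2 Related Work

**Regret on restricted search spaces.** Fauvel et al. (2026) bound the online term of (1) using the intrinsic dimension. Online regret is also studied by Iwazaki (2025) and Takeno and Iwazaki (2026) under Gaussian process priors, and by Dorn et al. (2026) and Ma and Scarlett (2026) through lower bounds. These works take the search space as given. Our question concerns the offline step that produces it.

**Approximation of convex bodies.** For linear utilities, our problem is to approximate $\operatorname{conv}\mathcal M^\star$ by a polytope with few vertices. Bronshteyn and Ivanov (1975) showed that $O(\varepsilon^{-(D-1)/2})$ vertices suffice, and Dudley (1974) proved the analogue for facets. The area-sensitive and volume-sensitive facet bounds of Arya, da Fonseca and Mount (2023) and Arya and Mount (2023) improve on this for thin bodies. They do not lower the worst-case exponent here, since even a curve can have a hull with volume of order one. Including the bound given by an $\varepsilon$-net, the best earlier exponent that we know of is $\min\{\rho,(D-1)/2\}$.

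**Origin of the tools.** Counting caps through volumes in a body and its polar is due to the preceding line of work; see in particular Arya, Arya, da Fonseca and Mount (2019). We replace caps by Dikin ellipsoids (Nesterov and Nemirovskii, 1994) of a logarithmic Laplace transform, a device used by Klartag (2006) and Bubeck and Eldan (2019). Adding a multiple of the identity to a monotone map goes back to Minty (1962). The new step is to apply this at the scales $1,\varepsilon^{1/2},\varepsilon^{3/4},\dots$ and to combine the resulting inequalities so that the shapes of the ellipsoids cancel.

## 3 Finite amortized search spaces

Let $N(X,t)$ be the least number of closed Euclidean balls of radius $t$ that cover $X$. Fix integers $1\le\rho\le D-2$, and put $d=D-1$ and $q=\lfloor d/\rho\rfloor$. Then

$$\theta=\sum_{i=1}^{d}2^{-\lceil i/\rho\rceil}=\rho(1-2^{-q})+\frac{d-q\rho}{2^{q+1}}\ \ge\ \frac\rho2+\frac14 .\tag{2}$$

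Let $\mathcal U$ be the class of differentiable $U:\mathbb R^D\to\mathbb R$ such that $|\nabla U|\le1$ and $\nabla U$ is 1-Lipschitz. We use two assumptions.

- **(A1)** $\mathcal M^\star\subset\mathbb R^D$ is nonempty and compact, and $N(\mathcal M^\star,t)\le At^{-\rho}$ for $0<t\le1$.
- **(A2)** $U$ is drawn from a centered Matérn Gaussian process on $\mathbb R^D$ with smoothness $\nu>2$.

Every Lipschitz image of $[-1,1]^\rho$ satisfies (A1). Assumption (A2) is needed only for the Bayesian statements.

Each $x\in\mathcal M^\star$ is the unique maximizer of $-\sqrt{1+|\cdot-x|^2}\in\mathcal U$. Hence, with the Euclidean metric, (1) certifies a gap of $\varepsilon$ on all of $\mathcal U$ only if $|S|\ge N(\mathcal M^\star,\varepsilon)$. This is the baseline.

We write $x=(x',x_D)$ with $x'\in\mathbb R^d$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $D$ and may change from line to line. The constant $\Lambda$ is sufficiently large in terms of $D$.

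## 4 Analysis of the amortization gap

**Proposition 1 (upper bound).** *Assume (A1). For every $\varepsilon\in(0,1]$ there is $S\subseteq\mathcal M^\star$ such that*

$$|S|\le CA\,\varepsilon^{-\theta}\qquad\text{and}\qquad\operatorname{gap}_U(S)\le\varepsilon\quad\text{for all }U\in\mathcal U .$$

*Under (A2), the same set satisfies $\mathbb E\operatorname{gap}_U(S)\le C'\varepsilon$, where $C'$ depends only on $D$, $A$ and the kernel.*

Appendix A contains the proof. For $U\in\mathcal U$ and a search space of $m\ge CA$ designs, (1) becomes

$$r_n\le\Delta_{\rm model}+C(A/m)^{1/\theta}+r_n^S .$$

The next result shows that the middle term cannot be reduced further.

**Proposition 2 (lower bound).** *For every sufficiently small $\varepsilon$ there is a smooth $\Lambda$-Lipschitz map $\mathcal E^\star:[-1,1]^\rho\to\mathbb R^D$, whose image $\mathcal M^\star$ is a smooth compact embedded $\rho$-manifold without boundary, with the following property. For every nonempty $S\subseteq\operatorname{conv}\mathcal M^\star$ with $|S|\le c\,\varepsilon^{-\theta}$:*

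1. *$\operatorname{gap}_U(S)>\varepsilon$ for some linear $U\in\mathcal U$;*
2. *under (A2), $\operatorname{gap}_U(S)>\varepsilon$ with probability at least $p_0>0$, where $p_0$ depends only on $D$ and the kernel.*

*There is also a single compact set satisfying (A1) such that, for all sufficiently small $\varepsilon$, every subset with gap at most $\varepsilon$ on $\mathcal U$ has at least $c\,\varepsilon^{-\theta}\log^{-4\theta}(1/\varepsilon)$ elements.*

The Hausdorff distance between convex bodies is the uniform distance between their support functions on the unit sphere. Moreover, projecting the vertices of an approximating polytope onto the body at most doubles its error. The two propositions therefore give a geometric statement.

**Corollary.** *Under (A1), $\operatorname{conv}\mathcal M^\star$ is within Hausdorff distance $\varepsilon\le 1$ of a polytope with at most $CA\varepsilon^{-\theta}$ vertices. The order $\varepsilon^{-\theta}$ is optimal over 1-Lipschitz images of $[-1,1]^\rho$. For unit-length curves in $\mathbb R^3$, the worst-case number is $\Theta(\varepsilon^{-3/4})$.*

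BOASS stores a network rather than a list, so we also give a bound that is independent of the representation. A *$b$-bit scheme* is any family of at most $2^b$ nonempty compact subsets of $\mathbb R^D$. One example is the family of images of a network whose weights occupy $b$ bits. The scheme is *$\varepsilon$-faithful* if, for every image $\mathcal M^\star$ of a $\Lambda$-Lipschitz map $[-1,1]^\rho\to B(0,\Lambda)$, it contains a set $S$ with $|\operatorname{gap}_U(S)|\le\varepsilon$ for all $U\in\mathcal U$. The absolute value excludes the trivial choice of the whole ball.

**Proposition 3 (arbitrary representations).** *For sufficiently small $\varepsilon$, the least $b$ for which an $\varepsilon$-faithful scheme exists satisfies*

$$c\,\varepsilon^{-\theta}\le b\le C\varepsilon^{-\theta}\log(1/\varepsilon).$$

By comparison, approximating the map itself uniformly takes order $\varepsilon^{-\rho}$ bits (Kolmogorov and Tikhomirov, 1959).

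For curves, the lower bound also applies to designs chosen online.

**Proposition 4 (adaptive search on curves).** *Let $\rho=1$, so that $\theta=1-2^{1-D}$. An algorithm knows the image $\mathcal M$ of a $\Lambda$-Lipschitz map $[-1,1]\to\mathbb R^D$. It adaptively queries $x_1,\dots,x_n\in\mathcal M$ and observes $U(x_t)$ with independent $\mathcal N(0,\sigma^2)$ noise, for a fixed $\sigma>0$. Then, as $n\to\infty$,*

$$\sup_{\mathcal M}\ \inf_{\rm algorithms}\ \sup_{U\in\mathcal U}\ \mathbb E\Big[\max_{\mathcal M}U-\max_{t\le n}U(x_t)\Big]=\Theta(n^{-1/\theta}).$$

Propositions 2–4 are proved in Appendix B.

## 5 A synthetic hard instance

Both bounds use the scales

$$t_k=\varepsilon^{1-2^{-k}},\qquad\text{so that}\qquad t_0=1,\quad t_{k+1}^2=\varepsilon\,t_k .$$

Write each index $i\le d$ as $i=k\rho+j$ with $k\ge0$ and $1\le j\le\rho$. Set $\tau_i=t_k$ and

$$\gamma_i(\phi)=\begin{cases}\phi_j,&k=0,\\ t_k\sin(\phi_j/t_k),&k\ge1,\end{cases}\qquad h(x')=\frac12\sum_{i=1}^d\frac{x_i^2}{\tau_i},\qquad \mathcal E(\phi)=\big(\gamma(\phi),-h(\gamma(\phi))\big).$$

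On $[-2,2]^\rho$, each $\gamma_i$ is 1-Lipschitz and $|\gamma_i|\le2\tau_i$. Hence $\mathcal E$ is $C$-Lipschitz, uniformly in $\varepsilon$. It is the exact optimizer for the simulator objective $|x-\mathcal E(\phi)|^2$.

Let $\Gamma=\mathcal E([-1,1]^\rho)$ and $P_s=\prod_i[-s\tau_i,s\tau_i]$. The set $\Gamma$ has dimension $\rho$ and lies on the $d$-dimensional paraboloid $x_D=-h(x')$. Each group of coordinates oscillates just fast enough that, at accuracy $\varepsilon$, $\Gamma$ behaves like the whole paraboloid over $P_{1/2}$ (Lemma 3). One design is nearly optimal only for slopes in a box with sides of order $\sqrt{\varepsilon/\tau_i}$, and

$$\prod_{i=1}^d\sqrt{\varepsilon/\tau_i}=\varepsilon^{\theta}.\tag{3}$$

The first $\rho$ directions each contribute $1/2$ to the exponent, the next $\rho$ contribute $1/4$, and so on.

## 6 Use-case: the dimensions of the Levodopa problem

In their dosing application, Fauvel et al. have $D=13$ and estimate $\rho$ between 3 and 5. The table gives the exponent of $1/\varepsilon$ in the number of designs.

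| $\rho$ | Bound (1) | Bronshteyn–Ivanov (linear $U$) | Sharp exponent $\theta$ |
|---|---|---|---|
| 3 | 3 | 6 | 45/16 |
| 4 | 4 | 6 | 7/2 |
| 5 | 5 | 6 | 4 |

At these dimensions, smoothness of the utility yields only a modest worst-case improvement over (1). These exponents describe the class (A1), and we make no claim about the particular dosing network.

## 7 Discussion

The exponent $\theta$ drops to at most $\rho/2$ in three situations.

1. If $\nabla U$ vanishes at the best point of $\mathcal M^\star$, a $\sqrt\varepsilon$-net has gap $O(\varepsilon)$. This is the case for a well-specified simulator with an interior optimum.
2. The same holds on a *fixed* smooth closed manifold, with a constant depending on its curvature and embedding. The manifolds in Proposition 2 must therefore vary with $\varepsilon$.
3. If arbitrary points near $\mathcal M^\star$ are admissible, take the corners of all grid cubes of side $\sqrt\varepsilon$ that meet $\mathcal M^\star$. The maximizer is a convex combination of nearby corners, so the gap is at most $D\varepsilon/2$.

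Thus, under misspecification, the requirement that every candidate be simulator-optimal can nearly square the number of candidates when $D\gg\rho$.

We have not optimized the dependence of the constants on $D$, or the cost of computing $S$. Sharpness is proved only for integer $\rho$, and the logarithmic gap in Proposition 3 remains open.

## References

- R. Arya, S. Arya, G. D. da Fonseca, D. M. Mount (2019). Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.
- S. Arya, G. D. da Fonseca, D. M. Mount (2023). Optimal area-sensitive bounds for polytope approximation. arXiv:2306.15648.
- S. Arya, D. M. Mount (2023). Optimal volume-sensitive bounds for polytope approximation. arXiv:2303.09586.
- E. M. Bronshteyn, L. D. Ivanov (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* 16.
- S. Bubeck, R. Eldan (2019). The entropic barrier: exponential families, log-concave geometry, and self-concordance. *Math. Oper. Res.* 44.
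- Y. Dorn, C. Chen, N. Xie (2026). Manifold-aware information gain and lower bounds for Gaussian-process bandits on Riemannian quotient spaces. arXiv:2605.13524.
- R. M. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
- T. Fauvel, F. Pavone, T. Guillou, P. Redon Muñoz, C. Geoffroy (2026). Bayesian optimization on amortized search space. arXiv:2611.26459.
- S. Iwazaki (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393.
- B. Klartag (2006). On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.* 16.
- A. N. Kolmogorov, V. M. Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- L. Lovász, S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
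- C. Ma, J. Scarlett (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- G. J. Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.
- Y. Nesterov, A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM.
- S. Takeno, S. Iwazaki (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.

## Appendix A. Proof of the upper bound

### A.1 A scalar inequality

Fix $\varepsilon\in(0,1]$. Put $\eta_j=\varepsilon/t_j=\varepsilon^{2^{-j}}$ and

$$\omega_j(b)=\min\{1,\ b+\eta_j/b\},\qquad\alpha_0=2^{-q},\qquad\alpha_j=2^{j-1-q}\quad(1\le j\le q).$$

The weights $\alpha_0,\dots,\alpha_q$ sum to one.

**Lemma 1.** *For $0<b\le1$, we have $\prod_{j=0}^q\omega_j(b)^{\alpha_j}\ge\varepsilon^{1/2^{q+1}}$.*

*Proof.* If $b\le\eta_1$, then $\omega_j(b)=1$ for $j\ge1$ and $\omega_0(b)\ge\sqrt\varepsilon$, which gives the claim.

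Otherwise, let $k\in\{1,\dots,q\}$ be the largest index with $\eta_k<b$. Then $\omega_j(b)\ge b$ for $j<k$, $\omega_k(b)\ge\eta_k/b$, and $\omega_j(b)=1$ for $k<j\le q$. Since $\sum_{j<k}\alpha_j=\alpha_k$, the powers of $b$ cancel. The product is at least $\eta_k^{\alpha_k}=\varepsilon^{1/2^{q+1}}$. ∎

### A.2 Affine families

**Lemma 2.** *Let $X$ be a nonempty compact set, let $v:X\to\mathbb R^d$ and $v_0:X\to\mathbb R$ be continuous, and put $\ell_x(w)=v_0(x)+\langle v(x),w\rangle$. For $\varepsilon\in(0,1]$ there is $S\subseteq X$ such that*

$$\max_{x\in S}\ell_x(w)\ge\max_{x\in X}\ell_x(w)-C\varepsilon\qquad\text{for all }|w|\le1,$$

*and*

$$|S|\le C\,\varepsilon^{-d/2^{q+1}}\prod_{j=0}^qN(v(X),t_j)^{\alpha_j}.$$

*Proof.* **Step 1: local norms.** Let $F=\max_{x\in X}\ell_x$, which is convex. For $g\in\mathbb R^d$, let $\pi_g$ be the probability measure on the unit ball with density proportional to

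$$\exp\big((\langle g,w\rangle-F(w))/\varepsilon\big).$$

It is log-concave. Its mean $\mu(g)$ and covariance $\Sigma(g)$ satisfy $|\mu|\le1$, $0\prec\Sigma\preceq I$ and $\nabla\mu=\Sigma/\varepsilon$. Define

$$\|u\|_g^2=u^\top\Sigma(g)u/\varepsilon^2 .$$

We use one standard fact (Lovász and Vempala, 2007, Section 5). There is an absolute constant $C_0\ge1$ such that every real affine function $Y$ of a log-concave random vector satisfies $\mathbb E|Y|^3\le C_0(\mathbb EY^2)^{3/2}$.

Let $W\sim\pi_{g+sz}$ and $\bar W=W-\mathbb EW$. Differentiating under the integral and using Hölder's inequality gives

$$\Big|\frac{\mathrm d}{\mathrm ds}\|u\|^2_{g+sz}\Big|=\varepsilon^{-3}\Big|\mathbb E\big[\langle u,\bar W\rangle^2\langle z,\bar W\rangle\big]\Big|\le C_0\|u\|_{g+sz}^2\|z\|_{g+sz}.$$

Put $c_0=1/(4C_0)$ and suppose that $0<\|z\|_g\le c_0$. Taking $u=z$ shows that $s\mapsto\|z\|_{g+sz}^{-1}$ is $C_0/2$-Lipschitz. Hence $\|z\|_{g+sz}\le2c_0$ on $[0,1]$, and $\log\|u\|^2_{g+sz}$ is $1/2$-Lipschitz there for $u\neq0$. In particular,

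$$\tfrac12\|u\|_g\le\|u\|_{g+z}\le2\|u\|_g\qquad\text{whenever }\|z\|_g\le c_0.\tag{4}$$

**Step 2: the set $S$.** Let $X^*$ consist of the points $x$ with $\ell_x(w)=F(w)$ for some $|w|\le1$. For $x\in X^*$, define the ellipsoid

$$E_x=\{v(x)+z:\ \|z\|_{v(x)}\le c_0/5\}.$$

Choose a maximal $S\subseteq X^*$ whose ellipsoids are pairwise disjoint. It is finite, because $v(X)$ is bounded and each $E_x$ contains the ball of radius $c_0\varepsilon/5$ around $v(x)$.

**Step 3: accuracy.** For $x\in X^*$, let $V_x=(F-\ell_x)/\varepsilon$. This function is convex and nonnegative, and $\pi_{v(x)}$ has density proportional to $e^{-V_x}$. Let $w^*$ be any zero of $V_x$ in the unit ball. Then $V_x((w+w^*)/2)\le V_x(w)/2$. For $W\sim\pi_{v(x)}$ and $f\ge0$, a change of variables gives

$$\mathbb E\Big[f\big(\tfrac{W+w^*}2\big)\,e^{V_x(W)/2}\Big]\le2^d\,\mathbb Ef(W).$$

Apply this with $f=1$ and with $f=\langle u,\cdot-\mu(v(x))\rangle^2$. Jensen's inequality and $V_x\ge0$ yield

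$$\mathbb EV_x(W)\le2d,\qquad|\langle u,w^*-\mu(v(x))\rangle|\le2^{1+d/2}\,\varepsilon\,\|u\|_{v(x)}.\tag{5}$$

Now fix $|w^*|\le1$ and choose $x$ with $\ell_x(w^*)=F(w^*)$. By maximality, $E_x$ meets $E_y$ for some $y\in S$. Write $g=v(x)$, $\tilde g=v(y)$ and $z=g-\tilde g$. Applying (4) through a common point of the two ellipsoids gives $\|\cdot\|_{\tilde g}\le4\|\cdot\|_g$. Therefore $\|z\|_{\tilde g}\le4c_0/5+c_0/5=c_0$.

The function $a=(\ell_x-\ell_y)/\varepsilon$ is affine with gradient $z/\varepsilon$, and $a\le V_y$. By (4) and (5),

$$\begin{aligned}
a(\mu(\tilde g))&=\mathbb E_{\pi_{\tilde g}}a\le2d,\\
a(\mu(g))-a(\mu(\tilde g))&=\int_0^1\|z\|^2_{\tilde g+sz}\,\mathrm ds\le4c_0^2,\\
a(w^*)-a(\mu(g))&\le2^{1+d/2}\|z\|_g\le2^{2+d/2}c_0 .
\end{aligned}$$

Adding these gives $F(w^*)-\ell_y(w^*)=\varepsilon\,a(w^*)\le C\varepsilon$.

**Step 4: size.** Fix $j\in\{0,\dots,q\}$ and consider

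$$T(g)=\mu(g)+g/t_j .$$

Its derivative $\Sigma(g)/\varepsilon+I/t_j$ is positive definite everywhere, so $T$ is injective. Since $|\mu|\le1$, it maps the $t_j$-neighborhood of $v(X)$ into a union of $N(v(X),t_j)$ balls of radius 3.

For $x\in S$, let $b_1(x),\dots,b_d(x)\in(0,1]$ be the square roots of the eigenvalues of $\Sigma(v(x))$. The set $E_x\cap B(v(x),t_j)$ has volume at least $c\prod_i\min\{\varepsilon/b_i,t_j\}$. By (4), the Jacobian determinant of $T$ on this set is at least $4^{-d}\prod_i(b_i^2/\varepsilon+1/t_j)$. Also,

$$\min\{\varepsilon/b,\ t_j\}\,(b^2/\varepsilon+1/t_j)\ge\omega_j(b).$$

The images of these sets are disjoint, so comparing volumes gives

$$\sum_{x\in S}\prod_{i=1}^d\omega_j(b_i(x))\le C\,N(v(X),t_j).$$

Finally, Lemma 1 and Hölder's inequality give

$$|S|\,\varepsilon^{d/2^{q+1}}\le\sum_{x\in S}\prod_{j=0}^q\Big(\prod_{i=1}^d\omega_j(b_i(x))\Big)^{\alpha_j}\le C\prod_{j=0}^qN(v(X),t_j)^{\alpha_j}.\qquad∎$$

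### A.3 Proof of Proposition 1

It suffices to obtain gap $C\varepsilon$ and then rescale $\varepsilon$. We build $S$ as a union of sets that do not depend on $U$. To describe them, let $x^*$ maximize $U\in\mathcal U$ over $\mathcal M^\star$, and put $\lambda=\|\nabla U(x^*)\|_\infty\le1$.

**Small gradients.** Include in $S$ a $2\sqrt\varepsilon$-net of $\mathcal M^\star$ with at most $A\varepsilon^{-\rho/2}$ points. If $\lambda\le\sqrt\varepsilon$, Taylor's inequality shows that this net has gap at most $C\varepsilon$.

**Large gradients.** Otherwise, choose $R\in\{1,\frac12,\frac14,\dots\}$ with $R/2<\lambda\le R$, so that $R>\sqrt\varepsilon$. After one of $2D$ signed permutations of the coordinates,

$$\nabla U(x^*)=\lambda\,(a,1),\qquad a\in[-1,1]^d .$$

Partition $\mathbb R^D$ into half-open cubes of side $R/(4D)$. Let $Q$ be the cube containing $x^*$, and let $z$ be its center.

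For $x\in\mathcal M^\star\cap Q$, write $x-x^*=(u,u_D)$ and $y=u_D+\langle a,u\rangle$. Then $|y|\le R/4\le\lambda/2$ and $|x-x^*|^2\le2D|u|^2+2y^2$. Therefore

$$0\ \ge\ U(x)-U(x^*)\ \ge\ \lambda\,(y-|y|/2)-D|u|^2 .\tag{6}$$

This implies $Ry\le4D|u|^2$. Hence $\psi(x):=Ry-5D|u|^2$ satisfies $\psi(x)\le-D|u|^2$, and is maximized over $\mathcal M^\star\cap Q$ at $x^*$, with value 0.

If $\psi(x)\ge-\zeta$, then $D|u|^2\le\zeta$ and $Ry\ge-\zeta$. By (6), $U(x)\ge U(x^*)-\frac52\zeta$. So it is enough to find a point with $\psi\ge-C\varepsilon$.

Put

$$v(x)=\frac{x'-z'}R,\qquad v_0(x)=\frac{x_D/R-5D|v(x)|^2}{3\sqrt d},\qquad w=\frac{a+10D\,v(x^*)}{3\sqrt d}.$$

Then $|w|\le1$, and $\psi(x)/(3\sqrt d\,R^2)$ differs from $v_0(x)+\langle v(x),w\rangle$ by a constant. The functions $v$ and $v_0$ depend only on $R$, $Q$ and the permutation. Apply Lemma 2 to $X=\mathcal M^\star\cap Q$ with accuracy $\tilde\varepsilon=\varepsilon/R^2\le1$. The resulting set $S_Q$ contains a point with $\psi\ge-C\varepsilon$. Include all the sets $S_Q$ in $S$.

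**Counting.** Let $\tilde t_j=\tilde\varepsilon^{\,1-2^{-j}}$. A ball of radius $R\tilde t_j\le R$ meets at most $C$ cubes, so

$$\sum_QN(\mathcal M^\star\cap Q,R\tilde t_j)\le CA\,(R\tilde t_j)^{-\rho}.$$

We also have $N(v(\mathcal M^\star\cap Q),\tilde t_j)\le N(\mathcal M^\star\cap Q,R\tilde t_j)$. Hölder's inequality over $Q$ now gives

$$\sum_Q|S_Q|\le CA\,R^{-\rho}\,\tilde\varepsilon^{-d/2^{q+1}}\prod_{j=0}^q\tilde t_j^{-\rho\alpha_j}=CA\,R^{-\rho}\,\tilde\varepsilon^{-\theta}=CA\,\varepsilon^{-\theta}R^{2\theta-\rho}.$$

Here we used $\sum_j\alpha_j(1-2^{-j})=1-2^{-q}-q2^{-q-1}$ and (2). Since $2\theta-\rho\ge1/2$, summing over dyadic $R$ and the $2D$ permutations gives $|S|\le CA\varepsilon^{-\theta}$.

**Gaussian processes.** Under (A2), sample paths are $C^2$. Take a smooth cutoff $\chi$ that equals 1 on $\mathcal M^\star$, is supported within distance 1 of it, and has $\|\chi\|_{C^2}\le C$. Then $\operatorname{gap}_U(S)\le C\|\chi U\|_{C^2}\,\varepsilon$. The support of $\chi$ is covered by at most $A$ balls of radius 2. Stationarity and Fernique's theorem therefore bound $\mathbb E\|\chi U\|_{C^2}$ in terms of $D$, $A$ and the kernel. ∎

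## Appendix B. Proofs of the lower bounds

We use the notation of Section 5. Assume that $\pi d\sqrt\varepsilon\le1/2$, and put $C_1=\pi^2d^3/2$. The convex body

$$\mathcal K=\{x:\ x'\in P_2,\ -2d-1\le x_D\le-h(x')\}$$

contains $\Gamma$. It lies in a closed ball $B_0$, centered at the origin, that depends only on $D$.

### B.1 Two properties of the construction

**Lemma 3.** *For every $z\in P_{1/2}$ there is $\phi\in[-1,1]^\rho$ with $h(\gamma(\phi)-z)\le C_1\varepsilon$.*

*Proof.* Treat each $j\le\rho$ separately, starting from $\phi_j=z_j$. For $k=1,2,\dots$ with $k\rho+j\le d$, move $\phi_j$ by at most $\pi t_k$ so that $\gamma_{k\rho+j}(\phi)=z_{k\rho+j}$. This is possible because the allowed interval is a full period.

The moves after step $k\ge0$ total at most $\pi d\,t_{k+1}$. Taking $k=0$ shows that $|\phi_j|\le1$. Each $\gamma_i$ is 1-Lipschitz, so at the end, for $i=k\rho+j$,

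$$|\gamma_i(\phi)-z_i|\le\pi d\,t_{k+1}=\pi d\sqrt{\varepsilon\tau_i}.$$

Substituting into $h$ proves the claim. ∎

**Lemma 4.** *There are $\kappa,c>0$, depending only on $D$, with the following property. Let $\|V\|_{C^2(B_0)}\le\kappa$ and $\xi_D\in[1,2]$, and let $S\subset\mathcal K$ be nonempty with $|S|\le c\,\varepsilon^{-\theta}$. For at least half of the $\xi'\in[-\frac18,\frac18]^d$, in Lebesgue measure, the function $U=V+\langle\xi,\cdot\rangle$ satisfies*

$$\max_\Gamma U-\max_SU\ge\varepsilon .$$

*Proof.* Take $\kappa\le1/8$, so that $\frac34\le\partial_DU\le\frac94$ on $B_0$. Then $U(x)\le G(x'):=U(x',-h(x'))$ on $\mathcal K$, with equality on $\Gamma$. On $P_2$,

$$\partial_iG(x')=\xi_i+\partial_iV-(\xi_D+\partial_DV)\,x_i/\tau_i,\tag{7}$$

where the derivatives of $V$ are evaluated at $(x',-h(x'))$.

Let $H=\operatorname{diag}(1/\tau_i)\succeq I$. Since $|\nabla h|\le C$ on $P_2$, the matrix $\nabla^2G+(\partial_DU)H$ has norm at most $C\kappa$. For small $\kappa$ it follows that

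$$\tfrac12H\preceq-\nabla^2G\preceq3H .\tag{8}$$

By (7), $\partial_iG$ and $x_i$ have opposite signs when $|x_i|\ge\tau_i/2$. The maximizer $z$ of $G$ on $P_2$ therefore lies in $P_{1/2}$, and $\nabla G(z)=0$. By (8),

$$\tfrac12h(x'-z)\le G(z)-G(x')\le3h(x'-z).$$

Lemma 3 now gives $\max_\Gamma U\ge G(z)-3C_1\varepsilon$.

Suppose that $x\in S$ has $U(x)>\max_\Gamma U-\varepsilon$. Then $h(x'-z)\le C\varepsilon$, and (8) gives

$$|H^{-1/2}\nabla G(x')|\le3\,|H^{1/2}(x'-z)|\le C\sqrt\varepsilon .$$

Thus $|\partial_iG(x')|\le C\sqrt{\varepsilon/\tau_i}$ for all $i$. By (7), $\nabla G(x')-\xi'$ does not depend on $\xi'$. So $\xi'$ lies in a box determined by $x$, $V$ and $\xi_D$, whose volume is $C\varepsilon^\theta$ by (3). A union bound over $S$ completes the proof. ∎

### B.2 Proof of Proposition 2

Run the construction at accuracy $D\varepsilon$.

**The manifold.** Fix a smoothly embedded $\rho$-sphere in $[-2,2]^\rho\times[-1,0]$ that contains $[-1,1]^\rho\times\{0\}$, such as the boundary of a rounded box. Let $\mathcal M^\star$ be its image under

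$$(\phi,s)\mapsto\mathcal E(\phi)+se_D .$$

This map is a smooth $C$-Lipschitz embedding, since its first $\rho$ coordinates recover $\phi$. The fixed sphere is a smooth image of $[-1,1]^\rho$, and composing the two maps gives $\mathcal E^\star$. Finally, $\Gamma\subset\mathcal M^\star$ and $\operatorname{conv}\mathcal M^\star\subset\mathcal K$, so Lemma 4 applies.

**Linear utilities.** Take $V=0$ and $\xi_D=1$. Lemma 4 gives $\xi$ with $|\xi|<D$ for which $\langle\xi,\cdot\rangle$ has gap at least $D\varepsilon$. Dividing by $|\xi|$ proves part 1.

**Matérn priors.** The reproducing kernel Hilbert space is the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$. It contains smooth compactly supported functions $\psi_1,\dots,\psi_D$ with $\psi_i(x)=x_i$ on $B_0$. Orthogonal projection onto their span gives

$$U=V+\sum_i\xi_i\psi_i,$$

where $\xi$ is a nondegenerate Gaussian vector independent of the centered Gaussian process $V$.

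A centered Gaussian measure on a separable Banach space charges every ball around the origin. Hence $\|V\|_{C^2(B_0)}\le\kappa$ with positive probability. The density of $\xi$ is bounded below on $[-\frac18,\frac18]^d\times[1,2]$. Neither bound depends on $\varepsilon$ or $S$, so Lemma 4 proves part 2.

**A single set.** For large $k$, let $\Gamma_k$ be the construction at accuracy $2^{-k}$. Choose points $z_k$ on a bounded segment such that the balls $z_k+2k^{-2}B_0$ are disjoint. Let $X$ be the closure of $\bigcup_k(z_k+k^{-2}\Gamma_k)$.

A copy with $k^{-2}\ge t$ is covered by $C(k^{-2}/t)^\rho$ balls of radius $t$. The remaining copies lie within $Ct$ of the segment. Summing shows that $X$ satisfies (A1).

Let $S\subset X$ have at most $c2^{k\theta}$ points. Apply Lemma 4, with $V=0$ and $\xi_D=1$, to the rescaled points of $S$ in the $k$-th copy. If there are none, take any admissible $\xi$. Put

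$$f=\chi\cdot(C+\langle\xi,\cdot\rangle),$$

where $\chi$ is a fixed smooth cutoff equal to 1 on $B_0$ and supported in the interior of $2B_0$, and $C$ makes $f\ge1$ on $B_0$.

For a small constant $c'$, the function $c'k^{-4}f(k^2(x-z_k))$ belongs to $\mathcal U$ and vanishes on the rest of $X$. Its gap is at least $c'k^{-4}2^{-k}$. Choosing the largest $k$ for which this exceeds $\varepsilon$ gives $2^k\ge c\,\varepsilon^{-1}\log^{-4}(1/\varepsilon)$, as required. ∎

### B.3 Proof of Proposition 3

For the upper bound, apply Proposition 1 at accuracy $\varepsilon/2$ and round each design to within $\varepsilon/2$. This takes $C\log(1/\varepsilon)$ bits per design.

For the lower bound, define for $z\in P_{1/2}$ the affine function

$$U_z(x)=x_D+\langle\nabla h(z),x'\rangle-h(z).$$

It satisfies $|\nabla U_z|\le\sqrt D$, and

$$U_z(x)=-h(x'-z)\qquad\text{for }x\in\Gamma.\tag{9}$$

Let $Z\subset P_{1/2}$ be a grid with spacing $4\sqrt{C_1\varepsilon\tau_i}$ in coordinate $i$. By (3), we can take $|Z|\ge c\,\varepsilon^{-\theta}$. Distinct $z,\tilde z\in Z$ satisfy $h(z-\tilde z)\ge8C_1\varepsilon$. For $J\subseteq Z$, define

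$$\mathcal E_J(\phi)=\mathcal E(\phi)-e_D\max_{z\in J}\big(U_z(\mathcal E(\phi))+2C_1\varepsilon\big)_+ ,$$

where the empty maximum is 0. These maps are bounded by $C$ and are $C$-Lipschitz, uniformly in $J$ and $\varepsilon$.

If $z\in J$, then $U_z\le-2C_1\varepsilon$ on the image of $\mathcal E_J$.

If $z\in Z\setminus J$, take $\phi$ from Lemma 3. Since $\sqrt h$ is a norm, every $\tilde z\in J$ satisfies

$$h(\gamma(\phi)-\tilde z)\ge(\sqrt8-1)^2C_1\varepsilon\ge2C_1\varepsilon .$$

By (9), $\mathcal E_J(\phi)=\mathcal E(\phi)$, and $U_z\ge-C_1\varepsilon$ at this point.

Thus, for any two distinct subsets $J$, some $U_z/\sqrt D\in\mathcal U$ has maxima over the two images that differ by at least $C_1\varepsilon/\sqrt D>2\varepsilon$. No set $S$ serves both images, so $2^b\ge2^{|Z|}$. ∎

### B.4 Proof of Proposition 4

For the upper bound, query every point of the set from Proposition 1, with $\varepsilon=Cn^{-1/\theta}$.

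For the lower bound, take $\mathcal M=\Gamma$. Fix a smooth function $\beta\ge0$ that is constant outside a bounded interval, equals $u^2/2$ when $u^2/2\le2C_1$, and is at least $2C_1$ elsewhere. For $z\in P_{1/2}$, put

$$G_z(x)=U_z(x)+\tfrac12(x_1-z_1)^2-\varepsilon\,\beta\big((x_1-z_1)/\sqrt\varepsilon\big).$$

Its $C^2$ norm on $2B_0$ is at most $C$. With the cutoff $\chi$ of Appendix B.2, we have $c'\chi G_z\in\mathcal U$ for a small constant $c'$. By (9), on $\Gamma$,

$$G_z(x)=-\varepsilon\,\beta\big((x_1-z_1)/\sqrt\varepsilon\big)-\frac12\sum_{i=2}^d\frac{(x_i-z_i)^2}{\tau_i}.$$

This formula has three consequences.

1. $|G_z|\le C\sqrt\varepsilon$ on $\Gamma$, because $\tau_i\le\sqrt\varepsilon$ for $i\ge2$.
2. $\max_\Gamma G_z\ge-C_1\varepsilon$, by Lemma 3.
3. If $x\in\Gamma$ and $G_z(x)>-2C_1\varepsilon$, then $h(x'-z)<2C_1\varepsilon$.

Draw $z$ uniformly from $P_{1/2}$, and call a query $x$ a *hit* if $h(x'-z)<2C_1\varepsilon$. When the observations are pure noise, the queries are independent of $z$. By (3), the probability of at least one hit is then at most $C_2n\varepsilon^\theta$, for a constant $C_2$ depending on $D$. Choose $\varepsilon=(4C_2n)^{-1/\theta}$, so that this probability is at most $1/4$.

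By the chain rule and the first consequence, the Kullback–Leibler divergence between the transcripts under pure noise and under $c'\chi G_z$ is at most $Cn\varepsilon/\sigma^2$. This tends to zero because $\theta<1$. By Pinsker's inequality, for large $n$ the probability of a hit under the true utility is at most $1/2$.

Without a hit, the second and third consequences show that the regret is at least $c'C_1\varepsilon$. The expected regret, averaged over $z$, is therefore at least $c\,n^{-1/\theta}$. ∎
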